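# Beam Widths That Are Powers of Two Are Asymptotically Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

A speedup classifier replaces an expensive solver by beam search, ranking partial outputs by their path cost plus a heuristic built from label counts. We ask how much of the benefit of a wider beam survives on long inputs. For sequence labeling with random costs and generic weights on adjacent label pairs, the answer depends on the arithmetic of the width $b\ge2$. On $K$ variables, beam search departs from greedy search at $\Theta(K/\log K)$ positions in expectation if $b$ is a power of two, and at $\Theta(K)$ positions otherwise. For balanced heuristics, the gain in objective value has the same orders, so width 3 eventually beats width 1024. We also show that the number of distinguishable nodes in the beam is, in the long run, an odd divisor of $b$, and that odd prime widths lose no nodes.

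## 1. Introduction

Exact inference for structured outputs is often expensive, and beam search is a standard substitute. Pan and Srikumar (2018) train such a search to imitate an integer linear programming (ILP) solver. Their priority function adds the ILP coefficients of the assigned variables to a learned heuristic, whose features in their experiments are counts of label combinations. Width matters in those experiments: relation F1 rises from 0.447 at width one to 0.484 at width two, against 0.482 for the solver.

Those measurements concern single sentences. On longer inputs, another property of the priority function comes into play. Two nodes that differ only in an old decision receive identical increments from then on. If their priorities are nearly equal, they occupy two slots of the beam for a long time while doing the work of one.

This leads us to ask: *Does the second slot of the beam, or any larger width, keep its value as the input grows?*

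We answer the question for every fixed width, in sequence labeling with random costs and pair-count features. At width two, the second slot affects only a $\Theta(1/\log K)$ fraction of the output. The same holds at widths $4,8,16,\dots$. Every other width above one affects a constant fraction. This dichotomy holds for almost every weight vector and for every cost distribution smoothed by Gaussian noise.

Our contributions are this classification, with matching upper and lower bounds, and a description of the long-run beam that explains it. The results are asymptotic, and we report no experiments.

## 2. Notation and Preliminaries

As a running example, consider marking each token of a document as `Ent` or `NoEnt`. A trained model supplies a cost for each label at each position, and the heuristic charges one unit whenever consecutive labels differ.

### 2.1 Search with a Count-Based Heuristic

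There are $K$ variables, each taking one of $n\ge2$ labels, and a fixed start label $y^0$. Assigning label $k$ at position $t$ costs $c^t_k$. A search node at depth $t$ is a prefix $v=(y^1,\dots,y^t)$, and *its label* means $y^t$. Its priority is $p(v)=g(v)+h(v)$, where

$$g(v)=\sum_{s\le t}c^s_{y^s},\qquad h(v)=\sum_{s\le t}W(y^{s-1},y^s).$$

Here $W$ is a real $n\times n$ matrix. Thus $h(v)=-\mathbf w\cdot\phi(v)$, where $\phi$ counts adjacent label pairs.

The beam $B_0$ contains the empty prefix. The beam $B_t$ consists of the $b$ children of nodes in $B_{t-1}$ with the smallest priorities, or all the children if there are fewer than $b$. As in Pan and Srikumar (2018), nodes are never merged. The output $\hat{\mathbf y}_b$ is the best node of $B_K$, so $\hat{\mathbf y}_1$ is the greedy output.

### 2.2 Random Inputs

We make two assumptions throughout.

**(A1)** The vectors $c^1,c^2,\dots\in\mathbb R^n$ are i.i.d., with a density bounded away from zero on every bounded set. For distinct labels $k,l,l'$, the difference $c_l-c_k$ and (if $n\ge3$) the pair $(c_l-c_k,\,c_{l'}-c_k)$ have bounded densities.

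**(A2)** The difference of any two rows of $W$ is nonconstant and has no zero entry.

Adding independent Gaussian noise to any cost distribution gives (A1). Condition (A2) excludes only a finite union of proper subspaces of weights.

We call the heuristic *balanced* if the costs are integrable and $\mathbb E\min_k\big(W(l,k)+c_k\big)$ does not depend on $l$. In words, no label makes the next greedy step more expensive on average than another. With i.i.d. Gaussian costs, the running example satisfies both assumptions and is balanced.

## 3. Losing Beam Width to Near Ties

This section gives the intuition for the results. The proofs do not rely on it.

Run the example at width two, starting from `NoEnt`. Let the costs of (`NoEnt`, `Ent`) be $(0,-0.01)$ at the first position and $(5,0)$ at the second. The beam then holds (`Ent`, `Ent`) at priority $0.99$ and (`NoEnt`, `Ent`) at priority $1$. From now on, both slots take the greedy label until two competing increments fall within $0.01$ of each other.

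A tie with gap about $\epsilon$ arises with probability about $\epsilon$ per useful step, and lasts about $1/\epsilon$ steps. Each dyadic scale of $\epsilon$ therefore wastes about as much time as is spent usefully. There are about $\log K$ scales between $1/K$ and $1$, which leaves about $K/\log K$ useful steps.

At any even width, a near tie can spread until every node has a twin. The search then behaves like a search of half the width. For a power of two, this halving repeats until the search is greedy.

At an odd width, some node has no twin, and it can take the lead and clear the beam. Trapping the whole beam then needs two coincidences. Scale $\epsilon$ wastes only $\epsilon^2\cdot\epsilon^{-1}$ steps per useful step, which is summable over the scales.

## 4. Comparing Beam Search with Greedy Search

Write $\mathrm{Ham}$ for Hamming distance, and define

$$f_b(K)=\begin{cases}K/\log K,&\text{if } b \text{ is a power of two},\\ K,&\text{otherwise.}\end{cases}$$

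**Theorem 1 (Width dichotomy).** *Fix $b\ge2$. As $K\to\infty$,*

$$\mathbb E\,\mathrm{Ham}(\hat{\mathbf y}_b,\hat{\mathbf y}_1)=\Theta(f_b(K)).$$

*If the heuristic is balanced, then also $\mathbb E\big[p(\hat{\mathbf y}_1)-p(\hat{\mathbf y}_b)\big]=\Theta(f_b(K))$. The implied constants are positive and depend only on $b$, $W$ and the cost distribution.*

*Proof.* See Section C of the supplementary material. ∎

By the triangle inequality, a power-of-two beam and greedy search have expected per-position accuracies within $O(1/\log K)$ of each other. This holds against any reference, including the gold labels and the output of any solver.

Suppose further that the heuristic is balanced and that the solver minimizes $p$. Greedy search loses at most $K(\max W-\min W)$ against the solver, and Theorem 1 with $b=3$ shows that it loses $\Omega(K)$ in expectation. A power of two therefore closes a $\Theta(1/\log K)$ fraction of this gap, while every other width closes a constant fraction.

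### 4.1 Keeping the Full Width

The *configuration* of a beam is its multiset of (label, priority) pairs, translated so that the least priority is zero. Let $\mu_K$ be the law of the configuration at a depth chosen uniformly from $\lceil\log_2b\rceil,\dots,K$. In a weak limit of these laws, near ties with vanishing gaps become exact ties. The number of distinct pairs in the limit is thus the effective width of the search.

**Theorem 2 (Effective width).** *The sequence $(\mu_K)$ is tight. Under any subsequential limit, the configuration almost surely consists of $m$ distinct pairs, each repeated $b/m$ times, where $m$ is a possibly random odd divisor of $b$. If $b\ge3$ is odd, then $m>1$.*

*Proof.* See Section D of the supplementary material. ∎

Hence every even width loses at least half of its slots, a power of two keeps one, and an odd prime keeps all of them.

## 5. Discussion and Related Work

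The search procedure is that of Pan and Srikumar (2018), who build on Collins and Roark (2004), Daumé and Marcu (2005) and Xu, Fern and Yoon (2009). The guarantees in this line of work, like those of Negrinho et al. (2018), concern learning a ranking function. Ours concern what the search does with fixed weights, however they were obtained.

Redundancy in beams is well known. Huang (2008) notes that a few binary ambiguities can fill a long list of parses, which is the doubling effect in Section 3. Xu, Jonnalagadda and Durrett (2022) measure related redundancy in text generation. The usual remedy is to recombine equivalent hypotheses (Och et al., 2001). In our model, recombination with $b\ge n$ gives the Viterbi algorithm. Our theorems quantify the effect of omitting it.

It is also known that a wider beam can do worse. Lemons et al. (2022) address this for solution cost, and Cohen and Beck (2019) study it for evaluation metrics. Dalal et al. (2026) derive a maximum useful width from scorer noise. He et al. (2026) bound the sampling needed to retain an optimal output whose prefixes lead by a margin. The effect here needs no scorer noise and occurs in the objective being searched. We know of no earlier result in which the asymptotic performance of beam search depends on the factorization of its width.

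The closest probabilistic analysis concerns branching random walk with selection, which is beam search with independent costs on all edges of the search tree. There the asymptotic speed improves monotonically with $b$ and approaches the optimum at rate $(\log b)^{-2}$ (Brunet and Derrida, 1997; Bérard and Gouéré, 2010). In an ILP, all nodes at one depth share the same coefficients. This sharing lets ties persist, and Theorem 1 shows that it destroys monotonicity.

The picture in Section 3 is that of Bouchaud's (1992) trap model at its critical exponent. Bounding near ties through bounded densities is standard in smoothed analysis (Beier and Vöcking, 2006).

Our results cover chains with pair features. They do not cover the entity-relation graphs or the triple features used by Pan and Srikumar. Some constants come from compactness, so we give no explicit length at which width 3 passes a given power of two.

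## 6. Conclusions

We asked whether a wider beam keeps its value on long inputs. For count-based heuristics on random chains, it does exactly when the width is not a power of two. Two questions remain open: which odd divisors occur in Theorem 2 for the other composite widths, and how fast a power-of-two width must grow with $K$ to keep a linear gain.

---

# Supplementary Material

Section A bounds the probability of near ties from above. Section B constructs cost sequences that create or remove them. Sections C and D combine these estimates.

Throughout, $\kappa>0$ denotes a small constant, and $C$ and $L$ denote large ones. They may change from line to line. They depend on $b$, $W$ and the cost distribution, but not on the starting configuration or the time horizon.

## A. The Beam as a Markov Chain

Put $\omega=\max W-\min W$ and $\ell=\lceil\log_2b\rceil$. From depth $\ell$ on, the beam is full and its configurations form a Markov chain $X_0,X_1,\dots$. We allow this chain to start anywhere, including at configurations with repeated pairs. It remains well defined: ties between children with different labels have probability zero, and other ties do not affect the next configuration.

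The *spread* $w(X)$ is the largest priority minus the smallest. Let $R_t$ be $\omega$ plus the range of the cost vector used at step $t$. If $N$ nodes of $X_{t-1}$ lie within $z$ of its best node, then at least $\min(b,2N)$ nodes of $X_t$ lie within $z+R_t$ of its best node. Hence

$$w(X_t)\le R_{t-\ell+1}+\dots+R_t\qquad(t\ge\ell).\tag{1}$$

Fix labels $i,j,o$ with $J:=W(i,o)-W(j,o)>0$. By (A2), we can choose $0<\delta<\min(1,J/2)$ such that every difference of two rows of $W$ has all entries at least $2\delta$ in absolute value, and has two entries at least $2\delta$ apart. Lemma 4 will decrease $\delta$ once more.

A configuration is *unanimous* if all its nodes have the same label, and *split* otherwise. It is *frozen* if it is unanimous with spread below $\delta$, and *live* otherwise. We also use the following notation.

- For a configuration $Y$, let $qY$ repeat each node $q$ times. Under the same costs, the successor of $qY$ is the $q$-fold repetition of the successor of $Y$.
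- Let $d(X,X')$ be the least $\rho$ such that, after a translation, the nodes can be matched label for label with priorities satisfying $p\le p'\le p+\rho$. It is infinite if the label counts differ.
- For $2\le r\le b$, let $\Delta_r(X)$ be the least diameter of the priorities of $r$ children of $X$ that share a label. Put $\gamma=\min(1,\Delta_2)$, with $\gamma=1$ at width one.

For a unanimous configuration, $\Delta_2$ is the smallest gap between two nodes and $\Delta_b=w$.

**Lemma 1.** *Let $X_1$ and $X'_1$ be the successors of $X$ and $X'$ under the same random costs.*

*(a) If $d(X,X')\le\rho$, then $\Pr(d(X_1,X_1')>\rho)\le C\rho$.*

*(b) If $\Delta_r(X)>\epsilon$, then $\Pr(\Delta_r(X_1)\le\epsilon)\le C\epsilon$. This probability is zero if $X$ is frozen and $\epsilon\le\delta$.*

*(c) If $b\ge3$ is odd, $\beta=(b+1)/2$ and $\Delta_\beta(X)>\epsilon$, then $\Pr(\Delta_b(X_1)\le\epsilon)\le C\epsilon^2$.*

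*Proof.* (a) For each label, sort the children of $X$ and of $X'$ that carry it. The sorted lists satisfy $p\le p'\le p+\rho$ term by term. By (A1), except with probability $C\rho$, no two children of $X$ with different labels lie within $\rho$. All comparisons across labels then agree for $X$ and $X'$, so corresponding children survive.

(b) Suppose that $r$ nodes of $X_1$ have children with label $k$ lying within $\epsilon$ of one another. These nodes cannot all share a label, since $\Delta_r(X)>\epsilon$. So two of them have labels $l\ne l'$ and priorities $p,p'$ with

$$|p-p'+W(l,k)-W(l',k)|\le\epsilon.\tag{2}$$

Now $p-p'$ equals $c_l-c_{l'}$ plus one of at most $b^2$ constants determined by $X$. A union bound gives the first claim.

If $X$ is frozen, the $b$ children that share the best child's label lie within $w(X)$ of it. Hence $|p-p'|\le w(X_1)<\delta$, which rules out (2).

(c) If $\Delta_b(X_1)\le\epsilon$, then nodes of $X_1$ with a common label lie within $\epsilon$ of one another. Each label therefore occurs at most $(b-1)/2$ times, so at least three labels occur. Applying (2) twice confines a pair of cost differences to boundedly many squares of side $2\epsilon$. Now use (A1). ∎

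Write $\langle f\rangle_T=\sum_{0\le t<T}\mathbb E f(X_t)$. A property stands for its indicator, and $\langle f;P\rangle_T$ means $\langle f\mathbf 1_P\rangle_T$.

**Lemma 2.** *Let $\mathcal S'\subseteq\mathcal S$ be sets of configurations. Suppose that from each point of $\mathcal S'$, the chain leaves $\mathcal S$ within $L$ steps with probability at least $\pi$. Then*

$$\pi\langle\mathcal S'\rangle_T\le L\Big(\mathbf 1[X_0\in\mathcal S]+\sum_{t<T}\Pr(X_t\notin\mathcal S,\ X_{t+1}\in\mathcal S)\Big).$$

*Proof.* Each uninterrupted visit to $\mathcal S$ contains at most $L$ times that are followed by an exit within $L$ steps. The expression in parentheses bounds the expected number of visits begun before time $T$. ∎

## B. Steering the Beam

A step *forces* label $k$ if every other cost exceeds $c_k$ by more than $w(X)+\omega$. The next beam then consists of the $b$ children with label $k$. Forcing a label from a unanimous configuration preserves all priority differences.

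We identify a configuration that is unanimous with label $o$ with its sorted priorities $E=(0=e_1\le\dots\le e_b)$. A *move* $M_x$ consists of two steps. In the first, all children with labels $i$ and $j$ rank ahead of all others, and

$$x=(c_j+W(o,j))-(c_i+W(o,i)).$$

The second step forces $o$. Up to translation, the move acts as follows:

> Keep the $b$ smallest among the *originals* $E$ and the *copies* $E+x$. Then subtract $J$ from each surviving copy.

By (A1), if the spread and an interval $I$ lie in a fixed bounded range, then any given label is forced with probability at least $\kappa$, and a move with $x\in I$ occurs with probability at least $\kappa|I|$.

The result of a move is continuous in $(E,x)$ wherever no copy ties with an original, because the number of surviving copies is locally constant there.

**Lemma 3.** *Suppose $e_b>0$. Some finite sequence of moves takes $E$ to a vector with spread in $(0,J)$ in which all values have the same multiplicity $q$. Here $q$ is at most the multiplicity of $e_1$ in $E$. In these moves, no copy ties with an original either before or after the subtraction.*

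*Proof.* Call a maximal set of equal entries a *group*. Each move below has $0<x<\min(J,w)$, where $w$ is the current spread. We always choose $x$ to avoid the finitely many values that produce a tie.

In such a move, the originals below $x$ survive. At least one copy of the minimum also survives, and it becomes the new minimum. Thus the spread stays positive, each new group comes from a single old group, and the size of the first group never increases.

*Step 1: reducing the spread.* If $w\ge J$, take $x<J$ above all entries that are less than $J$. These entries survive, and after translation by $J-x$ they are still less than $J$. The new minimum is one more entry below $J$. After at most $b$ such moves, $w<J$.

*Step 2: turns.* Let the groups have values $0=a_1<\dots<a_m<J$, with $m\ge2$. We construct a *turn*, which deletes the last group and inserts new groups ahead of all the others. We do not translate during a turn.

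Use at most $b$ moves, with $x_1=a_m-\eta_1$ and $x_r=J-\eta_r$ for $r\ge2$. The numbers $\eta_r>0$ have sum

$$\zeta<\min(a_2,\ a_m-a_{m-1},\ J-a_m).$$

In the first move, the copy of the first group lies in $(a_{m-1},a_m)$ and all other copies exceed $a_m$. Inductively, after $r$ moves the new entries lie in

$$[a_m-J-\eta_1-\dots-\eta_r,\ a_m-J).$$

In the next move their copies lie in $(a_{m-1},a_m)$, while copies of old entries exceed $a_m$. Each move therefore replaces at least one entry of the last group by a new entry, and removes nothing else.

Stop when the last group is gone. The spread is then at most $a_{m-1}-a_m+J+\zeta<J$. All new groups descend from the group created in the first move. So none is larger than the old first group, and none is larger than the deleted group.

*Step 3: equalizing sizes.* Let $q$ be the smallest current group size. Perform turns until a group of size $q$ is deleted. All groups created in that turn or later have size at most $q$, and finitely many further turns delete every older group.

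Unless the sizes were already equal, this strictly decreases the largest size. Repeating it therefore ends with equal sizes. ∎

We next allow approximate ties. Let $q$ be a proper divisor of $b$, and put $m=b/q$. Cut $E$ into consecutive blocks $G_1,\dots,G_m$ of $q$ entries, with minima $0=a_1\le\dots\le a_m$, and put $a_{m+1}=J$. We call $E$ a *$(q,\sigma)$-ladder* if each block has diameter less than $\sigma$ and $a_{r+1}-a_r>10\sigma$ for all $r\le m$. This is an open condition.

Lemma 3 ends at a ladder for some $\sigma>0$. By continuity of its moves, we obtain the following statement.

> **(∗)** Every $E$ with $e_b>0$ has a neighborhood from which the chain reaches a $(q,\sigma)$-ladder in a bounded number of steps, with probability bounded below. The pair $(q,\sigma)$ depends only on $E$, and $q$ is at most the multiplicity of $e_1$.

An *overtake* is a step that forces $o$, followed by a move $M_x$ with $0<x<\min(\delta,e_b)$. Halfway through this move the beam is split and its best node has label $i$. At the end, the best node is one that passed through $j$.

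**Lemma 4.** *If $\delta$ is small enough, the following events occur within $L$ steps of starting from $X$.*

*(a) If $X$ is frozen, the chain reaches $\gamma>\delta$ with probability at least $\kappa\gamma(X)$. It reaches $\Delta_b>\delta$ with probability at least $\kappa w(X)$.*

*(b) If $X$ is live, the chain completes an overtake with probability at least $\kappa$.*

*(c) If $X$ is live, then with probability at least $\kappa$ the chain reaches a $(q,\sigma)$-ladder with $\sigma\ge\kappa$ and $\gamma\ge\kappa\gamma(X)$.*

*Proof.* (a) Apply (∗) to $E^*=(0,J,\dots,J)$. This gives a neighborhood and a pair $(1,\sigma^*)$, neither of which depends on $\delta$. Decrease $\delta$ so that $\delta<\sigma^*$ and the neighborhood contains every sorted vector with first entry zero that lies within $2\delta$ of $E^*$ coordinatewise.

From $X$, force $o$ and make a move with $x\in(e_{b-1}-e_2,\,e_b)$. This interval lies in $(-\delta,\delta)$ and has length at least $e_2\ge\gamma(X)$. Exactly one copy survives, so the result lies within $2\delta$ of $E^*$. With probability at least $\kappa$, the chain then reaches a $(1,\sigma^*)$-ladder, where $\gamma>\delta$.

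For the second claim, use $x\in(0,e_b)$ instead. Both the minimum and its copy survive, so the new spread is at least $J-x>\delta$.

(b) Put $R=(\ell+1)(\omega+1)$. With probability at least $\kappa$, the costs stay in $[0,1]^n$ until the first time that $w\le R$. By (1), this takes at most $\ell$ steps.

The configuration at that time is live. This is clear if no step was needed or if it is split. Otherwise it consists of one child of every node of the preceding beam, so its spread exceeds $R-\omega>\delta$.

If it is split, take two nodes with different labels. By the choice of $\delta$, their children with some label $k$ differ in priority by at least $\delta$. Force that label. In either case, then force $o$. We have reached, with probability at least $\kappa$, the compact set

$$\mathcal K=\{E:\delta\le e_b\le R+\omega\}.$$

A move with $x\in(0,\delta)$ now completes an overtake.

(c) Reach $\mathcal K$ as in (b), and cover $\mathcal K$ by finitely many neighborhoods from (∗). For some constant $\kappa_1>0$, the chain then reaches a ladder with $\sigma\ge\kappa_1$ within $L$ steps, with probability at least $\kappa_1$.

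If $\gamma(X)=0$, nothing more is needed. Otherwise, by Lemma 1(b), the probability that $\gamma$ falls to $\kappa\gamma(X)$ during these steps is at most $CL\kappa$. This is less than $\kappa_1/2$ for small $\kappa$. ∎

The last construction gives every node a twin at the price of a single coincidence.

**Lemma 5.** *Let $b$ be even, let $X$ be live, and let $0<\rho\le\kappa$. With probability at least $\kappa\rho$, the chain reaches within $L$ steps a configuration $X'$ such that*

$$d(X',2Y)\le\rho\quad\text{and}\quad\gamma(Y)\ge\kappa\gamma(X)$$

*for some $Y$ of width $b/2$. If $\rho\le\kappa\gamma(X)$, we may also require $\gamma(X')>\rho/2$.*

*Proof.* First reach a ladder by Lemma 4(c), and write $U=G_1\subset[0,\sigma)$. We may assume $\rho\le\sigma$.

*Making room.* Apply $M_{-y}$ with $y\in(a_m-4\sigma,\,a_m-3\sigma)$. After adding $y$ to all candidates, exactly $b$ of them lie below $a_m$: the copies $G_1,\dots,G_{m-1}$ and the originals $U+y$. Up to translation, the result is

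$$G_1,\ \dots,\ G_{m-1},\ U+y+J,\qquad\text{with } y>6\sigma.$$

*Creating the tie.* Apply $M_{J+u}$ with $u\in(\rho/2,\rho)$. Exactly $b$ candidates lie below $J+2\sigma$: the originals $G_1,\dots,G_{m-1}$ and the copy of $U$. The result is

$$V,\ G_2,\ \dots,\ G_{m-1},\qquad\text{where } V=U\sqcup(U+u)\subset[0,2\sigma).$$

*Spreading the tie.* Suppose the vector begins with $V+z$ and still ends with $G_2,\dots,G_r$, where $r\ge2$. Initially $z=0$. Put $r'=\max(2,r-1)$, and make a move with

$$z+x\in(a_{r'}-4\sigma,\ a_{r'}-3\sigma).$$

The copy of $V+z$ lies above all originals preceding $G_{r'}$. It lies below $G_{r'}$ and below all other copies. It therefore takes the slots of $G_{r'},\dots,G_r$.

After the subtraction it starts at $z'\in(a_{r'}-J-4\sigma,\,a_{r'}-J-3\sigma)$. The spacing of the ladder gives $z'<z-9\sigma$, so it is the new front of the vector. Repeat until none of the old blocks remains.

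Each of these moves inserts all $2q$ entries of $V$, except that the last may insert only the lowest $q$. The exception occurs only when $m$ is odd, and then $q$ is even because $b$ is even.

Let $s_1\le\dots\le s_q$ be the entries of $U$. The entries of ranks $2r-1$ and $2r$ in $V$ both lie in $[s_r,s_r+u]$. Hence the final vector $X'$ satisfies $d(X',2Y)\le u$, where $Y$ consists of the corresponding translates of $U$, one of which may be cut to its lower half.

The translates are more than $7\sigma$ apart, so $\gamma(Y)\ge\kappa\gamma(X)$. If $\rho\le\kappa\gamma(X)$ with $\kappa$ small enough, all gaps in $U$ are at least $2\rho$, and then $\gamma(X')=u$.

We used at most $b$ moves, all with bounded spreads and parameters. One parameter had to lie in an interval of length $\rho/2$, and each of the others in an interval of length $\sigma\ge\kappa$. The probability is therefore at least $\kappa\rho$. ∎

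## C. Proof of the Width Dichotomy Theorem

We estimate the number of split times in four lemmas, and then convert these estimates into Theorem 1. Every overtake passes through a split configuration, so Lemma 4(b) gives

$$\langle\text{split}\rangle_T\le\langle\text{live}\rangle_T\le C\langle\text{split}\rangle_{T+L}.\tag{3}$$

For even $b$, define $D(X)=\min_Y d(X,2Y)$. We apply Lemma 2 to $\mathcal S=\{D>\rho\}$, where $0<\rho\le\kappa$. By Lemma 5, the chain leaves $\mathcal S$ from a live configuration with probability at least $\kappa\rho$. By Lemma 1(a), it enters $\mathcal S$ from a configuration $X\notin\mathcal S$ with probability at most $CD(X)$. Thus

$$\langle\text{live},\,D>\rho\rangle_T\le C/\rho+C\,\langle D/\rho\,;\,D\le\rho\rangle_T.\tag{4}$$

**Lemma 6.** *If $b$ is a power of two, then $\langle\mathrm{split}\rangle_T\le CT/\log T$ for every starting configuration and every $T\ge2$.*

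*Proof.* We use induction on $b$. A beam of width one is never split. Let $b\ge2$, and assume without loss of generality that $T$ is large.

Sum (4) over the values $\rho=2^{-r}$ in $[1/T,\,T^{-1/2}]$. There are at least $\kappa\log T$ of them. They satisfy $\sum1/\rho\le2T$ and $\sum_{\rho\ge D}D/\rho\le2$. Therefore

$$\langle\text{live},\,D>T^{-1/2}\rangle_T\le CT/\log T.$$

It remains to count split times with $D\le T^{-1/2}$. Put $s=\lceil T^{1/4}\rceil$. Cover the times $t<T$ with $D(X_t)\le T^{-1/2}$ by disjoint intervals of length $s$, each starting at the first such time not yet covered. There are at most $T/s+1$ intervals, and their starting points are stopping times.

At the start of an interval, choose $Y$ attaining $D$. Run the chain of width $b/2$ from $Y$ with the same costs. By Lemma 1(a), except with probability $CsT^{-1/2}$, the two chains are split at exactly the same times in the interval.

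By induction, the interval contains at most $Cs/\log s+Cs^2T^{-1/2}$ split times in expectation. Summing over the intervals completes the proof. ∎

For the lower bounds, write $\gamma_t=\gamma(X_t)$ and $I_\epsilon=\mathbf 1[\gamma_0\le\epsilon]$. Define

$$\Sigma_T=\big\langle1+\log_2^+(T\gamma)\,;\,\text{live}\big\rangle_T,\qquad\text{where }\log_2^+=\max(0,\log_2).$$

**Lemma 7.** *For every $b\ge2$, if $T\gamma_0\ge C$ then $\Sigma_T\ge\kappa T$.*

*Proof.* Let $\epsilon\le\delta$, and apply Lemma 2 to $\{\gamma\le\epsilon\}$. Lemma 4(a) bounds the exit probability from below. Lemma 1(b) bounds the entry probability from above and excludes entries from frozen configurations. We obtain

$$\langle\text{frozen},\,\epsilon/2<\gamma\le\epsilon\rangle_T\le CI_\epsilon/\epsilon+C\langle\text{live},\,\gamma>\epsilon\rangle_T.$$

Let $\theta>0$ be a constant. Summing over the values $\epsilon=\delta2^{-r}\ge\theta/T$ gives

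$$\langle\text{frozen},\,\gamma>\theta/T\rangle_T\le C/\gamma_0+C_\theta\Sigma_T.$$

If $\gamma_0>\theta/T$, Lemma 1(b) also gives $\Pr(\gamma_t\le\theta/T)\le C\theta$ for all $t<T$. Fix $\theta$ so that this is at most $1/4$. Since $\langle\text{live}\rangle_T\le\Sigma_T$, accounting for all $T$ times yields

$$T\le T/4+C/\gamma_0+(1+C_\theta)\Sigma_T.$$

The term $C/\gamma_0$ is at most $T/4$ when $T\gamma_0$ is large enough. ∎

**Lemma 8.** *If $b\ge3$ is odd, $\gamma_0>0$ and $0<\epsilon\le\delta$, then*

$$\langle\mathrm{frozen},\,w\le\epsilon\rangle_T\le C\epsilon\,\langle\mathrm{live}\rangle_T+C/\gamma_0.$$

*Proof.* Put $\beta=(b+1)/2$. Any $\beta$ nodes of a ladder meet two of its blocks. So the ladder in Lemma 4(c) has $\Delta_\beta>9\sigma\ge\kappa$.

For $\epsilon<\kappa$, apply Lemma 2 to $\{\Delta_\beta\le\epsilon\}$ and bound the entries by Lemma 1(b). Since $\Delta_\beta\ge\gamma$, this gives

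$$\langle\text{live},\,\Delta_\beta\le\epsilon\rangle_T\le CI_\epsilon+C\epsilon\langle\text{live}\rangle_T.$$

For $\epsilon\ge\kappa$, the same bound is trivial.

By Lemma 1(b) and (c), the expected number of entries into $\{\Delta_b\le\epsilon\}$ is at most

$$C\epsilon\,\langle\text{live},\,\Delta_\beta\le\epsilon\rangle_T+C\epsilon^2\langle\text{live}\rangle_T\le CI_\epsilon+C\epsilon^2\langle\text{live}\rangle_T.$$

Now apply Lemma 2 to this set, using the second claim of Lemma 4(a):

$$\langle\text{frozen},\,\epsilon/2<w\le\epsilon\rangle_T\le CI_\epsilon/\epsilon+C\epsilon\langle\text{live}\rangle_T.$$

Sum this bound over $\epsilon,\epsilon/2,\epsilon/4,\dots$. The remaining case $w=0$ has probability zero by Lemma 1(b). ∎

**Lemma 9.** *If $b$ is not a power of two and $T\gamma_0\ge C$, then $\langle\mathrm{split}\rangle_T\ge\kappa T$.*

*Proof.* For odd $b$, Lemma 8 with $\epsilon=\delta$ gives $T\le C\langle\text{live}\rangle_T+C/\gamma_0$. Apply this at horizon $T-L$ and use (3).

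Now let $b$ be even, and assume the lemma for width $b/2$ with constants $C'$ and $\kappa'$. We will show that

$$\Sigma_T\le C\langle\text{split}\rangle_{2T+L}.\tag{5}$$

Together with Lemma 7, applied at horizon $\lfloor(T-L)/2\rfloor$, this proves the lemma.

Fix a small constant $\eta>0$ and a large constant $C_1$. Call a pair $(t,s)$ *eligible* if $t<T$, the configuration $X_t$ is live, and $s$ is a power of two with $C_1/\gamma_t\le s\le T$. For such a pair put $\rho=\eta/s$, so that $\rho<\gamma_t$.

We *charge* a split time $u<t+L+s$ to the eligible pair $(t,s)$ if there is a time $\tau\le u$ in $(t,t+L]$ such that $\gamma\in(\rho/2,\rho]$ throughout $[\tau,u]$.

*Each time is charged to at most $L$ pairs.* The value $\gamma_u$ determines $s$. Let $t^*$ be the last time before $u$ at which $\gamma>\rho$. Then $t\le t^*<\tau\le t+L$, which leaves at most $L$ choices of $t$.

*Each eligible pair receives at least $\kappa$ charges in expectation, given the past at time $t$.* Take $C_1$ large enough. By Lemma 5, with probability at least $\kappa\rho$, the chain reaches at a stopping time $\tau\in(t,t+L]$ a configuration with

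$$d(X_\tau,2Y)\le\rho,\qquad\gamma_\tau>\rho/2,\qquad s\,\gamma(Y)\ge C'.$$

Run the chain of width $b/2$ from $Y$ with the same costs. By the induction hypothesis, it has at least $\kappa's$ split times among its first $s$, in expectation.

By Lemma 1(a) and (b), the following holds throughout $[\tau,\tau+s)$ except with probability $Cs\rho=C\eta$: our chain stays within $\rho$ of the doubled smaller chain, and it keeps $\gamma>\rho/2$. On this event $\gamma\le\rho$ as well, so every one of those split times is charged.

Choose $\eta$ with $C\eta\le\kappa'/2$. The expected number of charges is then at least $\kappa\rho\cdot\kappa's/2$, which is a positive constant.

The expected number of eligible pairs is therefore at most $C\langle\text{split}\rangle_{2T+L}$. A live time $t<T$ belongs to at least $\log_2^+(T\gamma_t)-C$ eligible pairs. Combining these facts with (3) gives (5). ∎

**Proof of Theorem 1.** Start the chain at depth $\ell$. Distinct nodes almost surely have distinct priorities, so $\gamma_0>0$ almost surely. Hence the hypothesis $T\gamma_0\ge C$ holds with probability tending to one as $T\to\infty$.

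By Lemma 6 and the trivial bound, the expected number of split depths up to $K$ is $O(f_b(K))$.

Since $\gamma\le1$, we have $\Sigma_T\le(1+\log_2T)\langle\text{live}\rangle_T$. Lemmas 7 and 9 thus show that the expected number of live depths up to $K-L$ is $\Omega(f_b(K))$. By Lemma 4(b), the expected number of overtakes completed by depth $K$ is also $\Omega(f_b(K))$.

*Upper bound on the distance.* Let $F_t$ be the event that some node of $B_t$ has a label other than the greedy label at position $t$. Call step $t$ *decisive* if one of its costs is lower than all the others by more than $\omega$. This has a fixed probability $\pi>0$, independently of the past.

If step $t$ is decisive, or if $F_{t-1}$ fails, then the best node of $B_t$ has the greedy label. In either case, $F_t$ can occur only if $B_t$ is split. Hence

$$\Pr(F_t)\le\Pr(B_t\text{ is split})+(1-\pi)\Pr(F_{t-1}).$$

It follows that $\sum_{t\le K}\Pr(F_t)=O(f_b(K))$. Every prefix of $\hat{\mathbf y}_b$ lies in the beam at its depth, so this sum bounds the expected distance.

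*Lower bound on the distance.* Suppose that $B_s$ is unanimous with best node $v$. If an extension $v'z$ of another node $v'\in B_s$ lies in a later beam, then so does $vz$. This follows by induction on the length of $z$, because $p(vz)<p(v'z)$. Hence $\hat{\mathbf y}_b$ extends $v$.

An overtake ends in a unanimous beam whose best node has last three labels $o,j,o$. At the same positions, greedy search chooses $o,i,o$. Each overtake therefore contributes its own position of disagreement.

*The gain in priority.* Let $\lambda$ be the common expectation in the definition of a balanced heuristic. Let $Z_t$ be the priority of the best child of the best node of $B_{t-1}$, minus the least priority in $B_t$. Telescoping gives

$$\mathbb E\,p(\hat{\mathbf y}_b)=K\lambda-\sum_{t\le K}\mathbb EZ_t,\qquad\mathbb E\,p(\hat{\mathbf y}_1)=K\lambda.$$

We always have $0\le Z_t\le\omega$, and $Z_t=0$ unless $B_{t-1}$ is split. At the last step of an overtake, $Z_t=J-x>J/2$. Thus $\sum_t\mathbb EZ_t=\Theta(f_b(K))$. ∎

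## D. Proof of the Effective Width Theorem

The case $b=1$ is trivial, so let $b\ge2$.

The configurations with spread at most a given bound form a compact set, so (1) implies tightness. By Lemma 1(a), the transition operator maps bounded continuous functions to continuous functions. Advancing $\mu_K$ by one step changes it by $O(1/K)$ in total variation. Every subsequential limit $\mu$ is therefore invariant. (This is the Krylov–Bogolyubov argument.)

*The effective width divides $b$.* For each divisor $m$ of $b$, let

$$\mathcal H_m=\{(b/m)Y:\ Y\text{ has width }m\text{ and }\gamma(Y)>0\},$$

and let $\mathcal H$ be the union of these sets. By Lemma 1(b), the chain almost surely never leaves $\mathcal H_m$ once it has entered.

From any configuration, the chain reaches $\mathcal H$ with positive probability. First force $o$. If the resulting spread is zero, the chain is in $\mathcal H_1$. Otherwise, follow the moves of Lemma 3. Since these moves create no ties between copies and originals, small changes to their parameters preserve all multiplicities. The required cost sequences thus have positive probability.

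Invariance now gives, for every $t$,

$$\mu(\mathcal H)=\mu(\mathcal H)+\Pr\nolimits_\mu(X_0\notin\mathcal H,\ X_t\in\mathcal H).$$

The last term must vanish for every $t$, so $\mu(\mathcal H)=1$.

*The effective width is odd.* Suppose that $\mu(\mathcal H_m)>0$ for an even $m$. Conditioning on $\mathcal H_m$ and removing repetitions gives an invariant law $\nu$ for the chain of width $m$. Under $\nu$ we have $\gamma>0$, and hence $D>0$, almost surely.

Average (4), at width $m$, over a start drawn from $\nu$. Dividing by $T$ and letting $T\to\infty$ gives

$$\nu(\text{live},\,D>\rho)\le C\,\nu(D\le\rho).$$

Letting $\rho\to0$ gives $\nu(\text{live})=0$. But by Lemma 4(a), every frozen configuration with $\gamma>0$ becomes live with positive probability. This contradicts the invariance of $\nu$.

*Odd widths do not collapse.* Let $b\ge3$ be odd and let $0<\epsilon\le\delta$. The set $O_\epsilon$ of unanimous configurations with spread less than $\epsilon$ is open and contains $\mathcal H_1$. With $T=K-\ell+1$, Lemma 8 gives

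$$\mu_K(O_\epsilon)\le C\epsilon+\mathbb E\min\Big(1,\frac{C}{T\gamma_0}\Big).$$

The expectation tends to zero by dominated convergence. Since $O_\epsilon$ is open, $\mu(\mathcal H_1)\le\mu(O_\epsilon)\le C\epsilon$. As $\epsilon$ is arbitrary, $\mu(\mathcal H_1)=0$. ∎
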